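\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rt}{\tilde R}
\newcommand{\Wt}{\tilde W}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Tight Bounds for Multinomial Logit Assortment Optimization\\ from an Inexact Revenue Subroutine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the choice of at most $C$ out of $N$ products under the multinomial logit (MNL) model, when the model is accessible only through a subroutine that reports revenues up to an adversarial relative error $\eps$. The bound $\eps$ is known, but prices and weights are not. Farias, Jagabathula and Shah bounded the relative loss of a greedy algorithm by $4C\eps/(1-\eps)$ times a ratio of weights that can be arbitrarily large. We obtain loss at most $(4C-6)\eps$ on every MNL instance with $N(N+1)/2$ calls. We then determine the best worst-case guarantee up to absolute constants. For $2\le C\le N$, $0<\eps\le 1/2$ and $Q\ge N^2$, the optimal approximation factor with $O(Q)$ calls is
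\[
1+\Theta\left(\eps+\frac{\eps C}{\ln Q}\,\ln\Big(1+\frac{\sqrt{N\ln Q}+\eps N}{C}\Big)\right).
\]
For every $\eps>0$, any factor below $2$ requires $\Omega(N^2)$ calls, whereas $2N$ exact calls suffice to find the optimum.
\end{abstract}

\section{Introduction}

A seller with room for $C$ out of $N$ products wants to solve
\[
\OPT=\max_{|S|\le C}R(S),
\]
where $R(S)$ is the expected revenue of the assortment $S$. Revenues are often predicted by a separate system, which the optimizer can call but cannot inspect, and whose predictions are inexact. This paper asks how much revenue the prediction errors must cost, and how much of that cost further calls can recover.

For an explicitly given MNL model, the problem is solvable in polynomial time \citep{Meg79,RSS10}. \citet{FJS11} studied the version with a revenue subroutine. Their algorithm {\sc GreedyOPT} adds and exchanges products, and finds the MNL optimum with $O(N^2C^3)$ exact calls. Their main theorem allows each answer to fall short of the truth by a fraction $\eps$. It bounds the relative loss by
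\begin{equation}\label{eq:fjs}
\frac{W^{\max}}{W^{\OPT}}\cdot\frac{4C\eps}{1-\eps}.
\end{equation}
Here $W^{\OPT}$ is the total MNL weight of the optimal assortment and $W^{\max}$ is the largest total weight of a feasible one, both including the no-purchase option. One product of large weight and zero price is enough to make this bound vacuous.

Later work has extended the approach to other models. \citet{Jag14} studies a local search that also deletes products and is again exact under MNL. \citet{Udw21} obtains nearly half of the optimum for a wider class of models, with a further factor $1-O(N\eps)$ under errors in his value oracle. Adversarial errors have also been studied for submodular maximization \citep{HoS16,HaS17} and for learning linear set functions \citep{CDDK15,FFT17}. MNL revenue is neither monotone nor submodular, so those guarantees do not apply to it. \citet{CGK26} learn MNL weights from sampled choices, which a revenue subroutine does not reveal. For the present problem we know of no earlier lower bound, and of no loss bound for a polynomial number of calls that is free of the weights and vanishes with $\eps$.

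\medskip\noindent{\bf Overview of our approach.}
Each answer imposes two linear inequalities on suitably chosen MNL parameters, so a linear program can fit a model to the answers. The fitted parameters may be far from the true ones. We show that the fitted revenues are nevertheless accurate, because the comparison of two MNL revenue functions is a comparison of two quadratic polynomials with nonnegative coefficients. This gives our first algorithm.

The optimal guarantee needs two more ideas. First, among any three estimation errors two have the same sign. We use this to show that calls on pairs nearly determine the weights of the products that matter, with two exceptions that can be enumerated. Second, we query larger sets, sampled according to the current estimates, to keep the remaining small errors from adding up.

\medskip\noindent{\bf Guarantees for our algorithms.}
Under MNL, the first algorithm replaces \eqref{eq:fjs} by $(4C-6)\eps$ and makes $N(N+1)/2$ calls, all fixed in advance. The second attains the factor displayed in the abstract. In particular, $O(N^2)$ calls give loss $O(\eps\min\{C,\sqrt{N/\ln N}\})$. We prove a lower bound that matches the displayed factor for all $C\ge2$, $\eps\le1/2$ and $Q\ge N^2$, even for randomized algorithms.

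Like {\sc GreedyOPT}, our algorithms see the instance only through the subroutine. Unlike it, they are designed around the MNL form and take $\eps$ as an input. The lower bounds depend on prices being hidden, as they are from {\sc GreedyOPT}. If prices are supplied, we show that $N$ calls give loss at most $\eps$.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:alg} presents the algorithms and Section~\ref{sec:thm} states the results. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:end} concludes.

\section{Description of {\sc FitOPT} and {\sc RefineOPT}}\label{sec:alg}

Throughout, $2\le C\le N$. Product $i$ has weight $w_i>0$ and price $p_i\ge0$, and we put $a_i=p_iw_i$. For any vector $v$, write $v(S)=\sum_{i\in S}v_i$. The MNL revenue is
\[
R(S)=\frac{a(S)}{W(S)},\qquad W(S)=1+w(S).
\]
The subroutine evaluates an arbitrary fixed function $\Rt$ satisfying
\begin{equation}\label{eq:oracle}
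(1-\eps)R(S)\le\Rt(S)\le R(S),
\end{equation}
where $0\le\eps<1$. An algorithm is given $N$, $C$, $\eps$ and access to $\Rt$. Its output $\hat S$ must satisfy $|\hat S|\le C$. The output has \emph{factor} $\rho$ if $\OPT\le\rho R(\hat S)$, and its \emph{loss} is $1-R(\hat S)/\OPT$. We ignore the trivial case $\OPT=0$.

\medskip\noindent{\bf The algorithm {\sc FitOPT}$(k)$.} Let $2\le k\le C$.
\begin{enumerate}
\item Query every nonempty set of size at most $k$.
\item By linear programming, find $a',w'\ge0$ such that every queried $T$ satisfies
\[
(1-\eps)a'(T)\le\Rt(T)\,(1+w'(T))\le a'(T).
\]
\item Return a maximizer of $R'(S)=a'(S)/(1+w'(S))$ over $|S|\le C$.
\end{enumerate}
The true parameters are feasible in Step 2. Step 3 maximizes a ratio of linear functions and takes polynomial time \citep{Meg79}.

\medskip\noindent{\bf The algorithm {\sc RefineOPT}$(Q)$.}
For $Q\ge N^2$ and $\eps>0$, define
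\begin{equation}\label{eq:Delta}
\ell=\ln Q,\qquad \Delta=\frac{\eps C}{\ell}\ln\Big(1+\frac{\sqrt{N\ell}+\eps N}{C}\Big).
\end{equation}
We describe the algorithm for $\eps\le\eps_0:=10^{-7}$. Larger errors are handled by an enumeration given at the end of Section~\ref{sec:upper}. Let
\[
\xi=3\eps,\qquad \zeta=449\xi,\qquad \gamma=K_0(\eps+\Delta),
\]
where $K_0$ is the absolute constant of Lemma~\ref{lem:learn} below.
\begin{enumerate}
\item Run {\sc FitOPT}$(2)$ and query its output. Let $x$ be the largest answer so far. Put $r_i=\Rt(\{i\})$, and delete the products with $r_i=0$, whose price is zero.
\item For $v\ge0$, let $R_v(S)=\sum_{i\in S}r_i(1+v_i)/(1+v(S))$. Let $\mathcal P$ be the polyhedron of all $v\ge0$ with
\[
(1-\eps)R_v(T)\le\Rt(T)\le R_v(T)/(1-\eps)\quad\text{for every pair }T.
\]
Compute $w_i^-=\inf_{\mathcal P}v_i$ and $w_i^+=\sup_{\mathcal P}v_i$, and let $U=\{i:w_i^+-w_i^-\le448\xi\}$.
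\item For $i\in U$, put $\hat a_i=r_i(1+w_i^-)$. For $T\subseteq U$, put $\Wt(T)=\hat a(T)/\Rt(T)$, with $\Wt(\emptyset)=1$. Obtain $\hat w$ from {\sc LearnWeights}$(U,\Wt)$. Define the scores
\[
g_i(x)=\begin{cases}\hat a_i-x\hat w_i,& i\in U,\\ r_i-(x-r_i)w_i^+,& i\notin U,\end{cases}
\]
with $g_i=-\infty$ if $w_i^+=\infty$.
\item Process the pairs $E$ of products in any order. Form $S(E,x)$ by adding to $E$ a set of at most $C-2$ other products with the largest total score at $x$. If $\Rt(S(E,x))\ge(1-\eps)x$, multiply $x$ by $1+\eps$ and repeat with the same $E$. Otherwise keep $x$ and go to the next pair.
\item Return the queried set with the largest answer.
\end{enumerate}

\noindent{\bf The subroutine {\sc LearnWeights}$(U,\Wt)$.}
We identify sets with their indicator vectors. A \emph{$\delta$-net} for a distribution on subsets of $U$ is a family of sets in its support that meets every open halfspace of probability more than $\delta$. Halfspaces have VC dimension at most $N+1$. Hence, for $\delta\le1/2$, a sample of $O(N\delta^{-1}\ln(1/\delta))$ independent draws is a $\delta$-net with probability at least $1-1/(10N)$ \citep{HW87,BEHW89}.

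Let $B=1+\gamma$, $\eta=\gamma/(2B)$ and $\delta=2^{-11}Q^{-1/4}$. Call $v\ge0$ \emph{consistent} if $|\Wt(T)-1-v(T)|\le\zeta(1+v(T))$ for every $T$ that the subroutine has queried.
\begin{enumerate}
\item Query the singletons of $U$, choose a consistent $\bar w$, and set $s=1$.
\item While $s<C$, replace $s$ by $\min\{2s,C\}$ and do the following. Put
\[
\sigma_i=\bar w_i+B/s,\qquad q_i=1/(100N\sigma_i).
\]
Let $\mu$ be the law of a set $T$ containing each $i\in U$ independently with probability $q_i$. Query a $\delta$-net of the above size for $\mu$ conditioned on $|T|\le C$. Replace $\bar w$ by a consistent vector.
\item Return $\hat w=\bar w/(1-\eta)$.
\end{enumerate}
Fitting a linear program to perturbed random subset sums is an idea of \citet{DN03}. We adapt the sampling probabilities because our errors are relative, so a product of large weight masks the others.

\medskip\noindent{\bf Running-time complexity.}
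{\sc FitOPT}$(k)$ runs in polynomial time for fixed $k$. The nets in {\sc RefineOPT} can be found by exhaustive search, which uses no calls and makes the algorithm deterministic. If they are sampled instead, all of them are valid with probability at least $9/10$, and the expected running time is polynomial in $Q$ and the bit length of the data.

\section{Theoretical guarantees}\label{sec:thm}

All results in this section assume the MNL model and \eqref{eq:oracle}. We begin with exact answers, for which an elementary argument reduces the $O(N^2C^3)$ calls of {\sc GreedyOPT} to a linear number.

\begin{theorem}\label{thm:exact}
If $\eps=0$, an optimal assortment can be found with at most $2N$ calls.
\end{theorem}

The next theorem removes the weights from \eqref{eq:fjs}.

\begin{theorem}\label{thm:fit}
For $2\le k\le C$, {\sc FitOPT}$(k)$ has factor $\rho_k^2$, where
\[
\rho_k=\frac1{1-\eps}\Big(1+2\eps\,\frac{C-k}{k-1}\Big).
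\]
In particular, {\sc FitOPT}$(2)$ makes $N(N+1)/2$ calls and has loss at most $(4C-6)\eps$.
\end{theorem}

Since $W^{\max}\ge W^{\OPT}$, this is smaller than \eqref{eq:fjs} on every instance with $\eps>0$. Our main theorem gives the best possible dependence on all the parameters.

\begin{theorem}\label{thm:main}
There are absolute constants $K,c>0$ such that the following holds for all $2\le C\le N$, $0<\eps\le1/2$ and $Q\ge N^2$, with $\Delta$ as in \eqref{eq:Delta}.
\begin{enumerate}
\item[(a)] {\sc RefineOPT}$(Q)$ makes at most $KQ$ calls, all on sets of size at most $C$, and has factor $1+K(\eps+\Delta)$.
\item[(b)] Consider any randomized algorithm that makes at most $Q$ calls, on sets of any size. On some instance, with probability at least $1/2$, its output satisfies $\OPT\ge(1+c(\eps+\Delta))R(\hat S)$.
\end{enumerate}
\end{theorem}

Multiplying $Q$ by a constant changes $\Delta$ by at most a constant factor, so the two parts match. We record three consequences.
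\begin{itemize}
\item We always have $\Delta\le2\eps C$, since the logarithm in \eqref{eq:Delta} is at most $\ln(1+Q)$. Also $\Delta\le\eps\sqrt{N/\ell}+\eps^2N/\ell$. As the loss never exceeds $1$, $O(N^2)$ calls give loss $O(\eps\min\{C,\sqrt{N/\ln N}\})$.
\item If $Q=N^k$ and $2\le k\le C\le N^{0.49}$, the optimal factor is $1+\Theta(\eps C/k)$.
\item If $Q=N^2$, $C\ge\sqrt{N\ln N}$ and $\eps\le\sqrt{(\ln N)/N}$, the optimal factor is $1+\Theta(\eps\sqrt{N/\ln N})$.
\end{itemize}

A quadratic number of calls is needed as soon as there is any error.

\begin{theorem}\label{thm:pairs}
Let $\eps>0$ and $\rho<2$. An algorithm that has factor $\rho$ with probability at least $2/3$ on every instance makes at least $N(N-1)/3-1$ calls in the worst case.
\end{theorem}

Both the quadratic cost and the amplification of errors disappear when prices are revealed.

\begin{theorem}\label{thm:prices}
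If the algorithm is also given $p_1,\dots,p_N$, then $N$ calls suffice for loss at most $\eps$.
\end{theorem}

\section{Proofs of the main results}\label{sec:proofs}

We use the linearization of \citet{RSS10} and \citet{FJS11}. Let $h_i(x)=a_i-xw_i$ and $H_S(x)=\sum_{i\in S}h_i(x)$. Then
\begin{equation}\label{eq:H}
H_S(x)-x=W(S)\,(R(S)-x).
\end{equation}
Thus $R(S)\ge x$ if and only if $H_S(x)\ge x$. Every member of an optimal assortment has $h_i(\OPT)\ge0$, and members with $h_i(\OPT)=0$ can be removed at no cost. If $r_j=R(\{j\})$, then $h_j(r_j)=r_j$, so \eqref{eq:H} gives
\begin{equation}\label{eq:pair}
h_i(r_j)=W(\{i,j\})\,\big(R(\{i,j\})-r_j\big).
\end{equation}

The first proposition shows that agreement on small assortments extends to large ones.

\begin{proposition}\label{prop:extend}
Let $R$ and $R'$ be the revenue functions of nonnegative parameters $(a,w)$ and $(a',w')$. Suppose that $(1-\eps)R\le R'$ and $(1-\eps)R'\le R$ on all sets of size at most $k$. Then $R(S)\le\rho_kR'(S)$ whenever $|S|\le C$.
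\end{proposition}

\begin{proof}
We may assume $m=|S|>k$. Put $F(T)=a(T)(1+w'(T))$ and $F'(T)=a'(T)(1+w(T))$. These are $R(T)$ and $R'(T)$ multiplied by the same positive number. Write $F(S)=F_1+F_2$, where
\[
F_1=\sum_{i\in S}F(\{i\}),\qquad F_2=\sum_{i,j\in S,\ i\ne j}a_iw_j',
\]
and define $F_1',F_2'$ in the same way. The hypothesis on singletons gives $F_1\ge(1-\eps)F_1'$.

Let $\lambda=(m-1)/(k-1)$. The average of $F$ over the $k$-subsets of $S$ is $(k/m)(F_1+F_2/\lambda)$. Hence $\lambda F_1'+F_2'\ge(1-\eps)(\lambda F_1+F_2)$, and so
\begin{align*}
F'(S)&\ge(1-\eps)F(S)+(\lambda-1)\big((1-\eps)F_1-F_1'\big)\\
&\ge(1-\eps)F(S)-2\eps(\lambda-1)F_1'.
\end{align*}
The claim follows from $F_1'\le F'(S)$ and $\lambda-1\le(C-k)/(k-1)$.
\end{proof}

Both parts of Theorem~\ref{thm:main} lead to the function
\[
\Phi(z)=\frac{\eps C}{z}\ln\Big(1+\frac{\eps N}{C}\Big(1+\frac1z\Big)\Big),\qquad z>0.
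\]
Up to a factor of two, $\Delta$ is the solution of $\Phi(z)=\ell$.

\begin{proposition}\label{prop:Phi}
We have $\Phi(tz)\le\Phi(z)/t$ for $t\ge1$, and $\Phi(2\Delta)\le\ell\le\Phi(\Delta/2)$.
\end{proposition}

\begin{proof}
The first claim holds because $z\Phi(z)$ is decreasing. Let $\alpha=\eps N/C$, $\beta=\sqrt{N\ell}/C$ and $y=\ln(1+\alpha+\beta)$. For every $t>0$,
\[
\Phi(t\Delta)=\frac{\ell}{ty}\ln\Big(1+\alpha+\frac{\beta^2}{ty}\Big).
\]
For $t=2$, the bound $y\ge\beta/(1+\beta)$ shows that the argument of the logarithm is at most $(1+\alpha+\beta)^2$. For $t=1/2$, the bound $y\le\alpha+\beta$ shows that it is at least $1+(\alpha+\beta)/2\ge(1+\alpha+\beta)^{1/2}$.
\end{proof}

We also need the following guarantee for the learning step.

\begin{lemma}\label{lem:learn}
Let $K_0$ be a sufficiently large absolute constant and let $\eps\le\eps_0$. Suppose $|\Wt(T)-W(T)|\le\zeta W(T)$ for all $T\subseteq U$ with $|T|\le C$. Then {\sc LearnWeights} makes $O(Q)$ calls, and
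\[
w(S)-\gamma\le\hat w(S)\le\gamma+(1+2\gamma)w(S)\qquad\text{for all }S\subseteq U\text{ with }|S|\le C.
\]
\end{lemma}

The lemma is proved in Section~\ref{sec:learn}, after the theorems.

\subsection{Proofs of Theorems~\ref{thm:exact}, \ref{thm:fit} and \ref{thm:prices}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Query every $r_i=R(\{i\})$, and let $r_1$ be the largest. Query every pair $\{1,i\}$. By \eqref{eq:pair}, the answer tells us whether $p_i>r_1$. Discard the products with $p_i\le r_1$, which is safe because $r_1\le\OPT$. Product $1$ remains, as $p_1>r_1$. If at most one other product remains, an optimal set has already been queried.

Otherwise, query one pair of remaining products other than $1$. A queried pair $\{i,j\}$ of remaining products, with revenue $t$, gives the equation
\[
(t-r_i)w_i+(t-r_j)w_j=r_i+r_j-t.
\]
Both coefficients are positive by \eqref{eq:pair}. Three of the queried pairs form a triangle. Their equations have a unique solution, since a nonzero solution of the homogeneous system would have three entries of pairwise opposite signs. This determines $w_1$, hence every remaining $w_i$ and $a_i=r_i(1+w_i)$. We can now optimize the known model, having made $N+(N-1)+1$ calls.
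\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
The true and fitted models both satisfy \eqref{eq:oracle} on sets of size at most $k$. So Proposition~\ref{prop:extend} applies in both directions. If $S^*$ is optimal, then
\[
R(S^*)\le\rho_kR'(S^*)\le\rho_kR'(\hat S)\le\rho_k^2R(\hat S).
\]
For $k=2$, the loss is at most $2(1-1/\rho_2)\le2(2C-3)\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prices}]
Discard the products of price zero. Query $r_i=\Rt(\{i\})$ and put $v_i=r_i/(p_i-r_i)\in(0,w_i]$. Let $\hat S$ be optimal for prices $p$ and weights $v$, with value $\hat u$. Its members have $p_i\ge\hat u$, so raising the weights to $w$ gives $R(\hat S)\ge\hat u$ by \eqref{eq:H}. This monotonicity is well known; see \citet{AAGZ19}.

Let $u=\OPT$, let $i$ belong to an optimal set, and put $\bar r=R(\{i\})$, so that $\bar r\le u\le p_i$. The ratio $(p_i-tu)/(p_i-t\bar r)$ is nonincreasing in $t\in[0,1]$. Therefore
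\[
(p_i-(1-\eps)u)\,v_i\ge(1-\eps)\bar r\,\frac{p_i-(1-\eps)u}{p_i-(1-\eps)\bar r}\ge(1-\eps)\bar r\,\frac{p_i-u}{p_i-\bar r}=(1-\eps)h_i(u).
\]
Over the optimal set, the right side sums to $(1-\eps)u$. Hence $\hat u\ge(1-\eps)u$ by \eqref{eq:H}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{sec:upper}

Assume first that $\eps\le\eps_0$.

\medskip\noindent{\bf Number of calls.}
By Theorem~\ref{thm:fit}, the initial $x$ is at least $(1-\eps)\OPT/\rho_2^2$, and $\ln\rho_2=O(\eps C)$. A test in Step 4 can succeed only if $x\le\OPT/(1-\eps)$. So there are $O(C)$ successes in total, and one failure for each pair. Together with Lemma~\ref{lem:learn}, whose hypothesis we check next, this gives $O(Q)$ calls.

\medskip\noindent{\bf Normalization.}
Replace each $a_i$ by $r_i(1+w_i)$, which lies in $[(1-\eps)a_i,a_i]$. For the rest of the case $\eps\le\eps_0$, the symbols $a$, $R$, $h$ and $H$ refer to this modified model, while $\OPT$ keeps its meaning. Thus $R=R_w$, $R(\{i\})=r_i$ and
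\[
h_i(x)=r_i-(x-r_i)w_i,\qquad (1-\eps)R\le\Rt\le R/(1-\eps).
\]
In particular $w\in\mathcal P$. For $i\in U$ we get $(1-448\xi)a_i\le\hat a_i\le a_i$. It follows that $\Wt(T)/W(T)$ lies between $(1-448\xi)(1-\eps)$ and $1/(1-\eps)$, so Lemma~\ref{lem:learn} applies.

Let $S^*=\{1,\dots,n\}$ be optimal in the modified model, numbered so that $r_1\ge\dots\ge r_n$. Put
\[
u=R(S^*)\ge(1-\eps)\OPT,\qquad W^*=W(S^*),\qquad \theta_i=1-r_i/u\ge0.
\]
For $j<i\le n$, call the pair $\{j,i\}$ \emph{visible} if $1-r_j/R(\{i,j\})\ge2\xi$. By \eqref{eq:pair}, a pair that is not visible satisfies
\begin{equation}\label{eq:invisible}
h_i(r_j)<2\xi(a_i+a_j)\le2\xi u\,W(\{i,j\}).
\end{equation}
Visible pairs constrain the weights as follows.

\begin{proposition}\label{prop:triple}
Let $k<j<i\le n$ and $v\in\mathcal P$. If $\{k,i\}$ and $\{j,i\}$ are visible, then
\[
\theta_i(v_i-w_i)\le28\xi\,W(\{i,j,k\}).
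\]
If $\{k,j\}$ is visible as well, the same bound holds for $\theta_i|v_i-w_i|$.
\end{proposition}

\begin{proof}
Put $d=v-w$. Consider first any pair $j<i$ in $S^*$. Write $W=W(\{i,j\})$, $t=R(\{i,j\})$ and $t'=R_v(\{i,j\})$. By \eqref{eq:pair} and optimality, $r_j\le t\le u$. Since $v,w\in\mathcal P$, we have $|t/t'-1|\le\xi$.

Let $c_i=1-r_i/t$ and $c_j=1-r_j/t$. Then $0\le c_j\le c_i\le\theta_i$ and $c_j\le\theta_j$. We claim that $c_i\ge\theta_i/2$. We have $u-h_i(u)=ua_i\theta_i/r_i$, and likewise for $j$. Also $\theta_j/r_j\le\theta_i/r_i$. As $h_i(u),h_j(u)\ge0$,
\[
u-h_i(u)-h_j(u)\le\frac{(u-h_i(u))+(u-h_j(u))}2\le\frac{u\theta_i(a_i+a_j)}{2r_i}.
\]
The claim follows, because
\[
\theta_i-c_i=r_i\Big(\frac1t-\frac1u\Big)=\frac{r_i\,(u-h_i(u)-h_j(u))}{u(a_i+a_j)}.
\]

Define $c_i',c_j'$ with $t'$ in place of $t$. They differ from $c_i,c_j$ by at most $\xi$. Expanding the definition of $t'$ gives $c_i'd_i+c_j'd_j=W(t/t'-1)$, so
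\begin{equation}\label{eq:lin}
|c_i'd_i+c_j'd_j|\le\xi W.
\end{equation}
For a visible pair, $c_i'\ge c_i/2\ge\theta_i/4$ and $0\le c_j'\le3\theta_j/2$. We draw three conclusions from \eqref{eq:lin}.
\begin{enumerate}
\item[(i)] If $d_i,d_j\le0$, then $\theta_i|d_i|\le4\xi W$, whether or not the pair is visible. Indeed $|d_i|+|d_j|\le W$, so $c_i|d_i|+c_j|d_j|\le2\xi W$.
\item[(ii)] If the pair is visible and $d_i,d_j\ge0$, then $\theta_i|d_i|\le4\xi W$.
\item[(iii)] If the pair is visible, then $\theta_i|d_i|\le4\xi W+6\theta_j|d_j|$.
\end{enumerate}

Now consider the triple. If $d_id_j\ge0$ or $d_id_k\ge0$, then (i) or (ii) gives the result. Otherwise $d_j$ and $d_k$ both have the sign opposite to $d_i$. If $d_i>0$, apply (i) to $\{k,j\}$. If $d_i<0$, only the second assertion needs proof, and we apply (ii) to $\{k,j\}$. In both cases $\theta_j|d_j|\le4\xi W(\{j,k\})$, and (iii) completes the proof.
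\end{proof}

If $n\le2$, then $S^*$ is queried, and the output has true revenue at least $(1-\eps)u$. So assume $n\ge3$. Let $E=\{1,2\}$, and fix $x\le u$ that is at least as large as every singleton answer. We show that the products of $S^*\setminus E$ have accurate scores, apart from a set $D$ of small total contribution.

Let $L$ be the first index with $r_L\le u/2$, or $n+1$ if there is none. For $3\le i\le n$, put $W_i=W(\{i-2,i-1,i\})$.

\medskip\noindent{\bf Case 1: products of $S^*$ with $3\le i\le L+1$.}
Each index before $L$ has $a_i>u/2$, and $a(S^*)=uW^*$. Hence $L-1\le2W^*$. The sum of $W_i$ over the present case is therefore at most $L-1+3w(S^*)\le5W^*$.

If $\{j,i\}$ is not visible for some $j\in\{i-2,i-1\}$, put $i$ in $D$. Then $h_i(x)\le h_i(r_j)\le2\xi uW_i$ by \eqref{eq:invisible}. These products contribute at most $10\xi uW^*$ to $H_D(x)$.

Otherwise $\theta_i\ge2\xi$, and Proposition~\ref{prop:triple} shows that $w_i^+$ is finite. If $i\notin U$, it also gives
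\begin{equation}\label{eq:outside}
h_i(x)-g_i(x)=(x-r_i)(w_i^+-w_i)\le u\theta_i(w_i^+-w_i)\le28\xi uW_i.
\end{equation}

\noindent{\bf Case 2: products of $S^*$ with $i\ge L+2$.}
Every index $j\ge L$ in $S^*$ has $\theta_j\ge1/2$, and $w_j\le1$ because $h_j(u)\ge0$. Thus $W_i\le4$. If all three pairs in $\{i-2,i-1,i\}$ are visible, Proposition~\ref{prop:triple} gives $|v_i-w_i|\le224\xi$ throughout $\mathcal P$. Hence $i\in U$.

Otherwise put $i$ in $D$. If a pair $L\le k<j$ is not visible, \eqref{eq:invisible} gives
\[
r_j/2\le a_j/2\le h_j(r_k)<2\xi(a_j+a_k)\le8\xi r_k.
\]
It follows that $r_i<16\xi r_{i-2}$. Among the indices of a given parity placed in $D$ in this case, the values $r_i$ therefore start below $8\xi u$ and shrink by a factor of at least two at each step. Since $h_i(x)\le r_i$, these products contribute at most $32\xi u$ to $H_D(x)$.

\medskip\noindent{\bf Combining the cases.}
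We have shown that $H_D(x)\le42\xi uW^*$. Let $X^*=S^*\setminus(E\cup D)$. Apply \eqref{eq:outside} on $X^*\setminus U$, and apply Lemma~\ref{lem:learn} and the bound on $\hat a$ on $X^*\cap U$. This gives
\[
\sum_{i\in X^*}g_i(x)\ge H_{X^*}(x)-(140+448)\xi uW^*-2\gamma xW^*.
\]
Let $X=S(E,x)\setminus E$. Its total score is at least that of $X^*$. We have $g_i(x)\le h_i(x)$ outside $U$, and $\hat a\le a$ on $U$. So Lemma~\ref{lem:learn} gives $H_X(x)\ge\sum_{i\in X}g_i(x)-\gamma x$. Using $H_{S^*}(x)-x=(u-x)W^*$, we conclude that
\[
H_{S(E,x)}(x)-x\ge W^*\,(u-x-630\xi u-3\gamma x).
\]
Thus $R(S(E,x))\ge x$, and the test in Step 4 succeeds, whenever
\[
x\le x^*:=\frac{(1-630\xi)u}{1+3\gamma}.
\]

In the algorithm, $x$ is always at least as large as every singleton answer. Step 4 therefore leaves the pair $E$ with $x>x^*$. At all times some answer is at least $(1-\eps)x/(1+\eps)$, and answers never exceed true revenues. The output thus has factor
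\[
\frac{(1+3\gamma)(1+\eps)}{(1-\eps)^2(1-630\xi)}=1+O(\eps+\Delta).
\]

\noindent{\bf The range $\eps_0<\eps\le1/2$.}
Let $b=\lceil N/C\rceil$ and
\[
k=\min\big\{C,\ \max\{1,\lfloor\ell/(2\ln(eb))\rfloor\}\big\}.
\]
Split the products into at most $\lceil C/k\rceil$ blocks of size at most $kb$. Query every nonempty subset of size at most $k$ of each block, and return the one with the largest answer. This takes $N$ calls if $k=1$, and at most $N(eb)^k\le Q$ calls otherwise.

An optimal assortment is a disjoint union of at most $3C/k$ queried sets, and its revenue is at most the sum of their revenues. So the factor is at most
\[
6C/k=O\big(1+(C/\ell)\ln(1+N/C)\big).
\]
This is $O(\eps+\Delta)$, because $\eps+\Delta\ge\eps_0+\eps_0^2(C/\ell)\ln(1+N/C)$. \qed

\subsection{Proofs of Theorems~\ref{thm:main}(b) and \ref{thm:pairs}}

We hide a random set behind answers that rarely depend on it. This is the method used for submodular functions by \citet{HoS16} and \citet{HaS17}.

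\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We distinguish two cases.

\medskip\noindent{\bf Case 1: $\Delta\le10^4\eps$.}
Products $1$ and $2$ have weight $4/\eps$. One of them has price $1$ and the other has price $1-\eps$. All other products have price $0$ and weight $1$. The subroutine answers as if both prices were $1-\eps$, which satisfies \eqref{eq:oracle} for either assignment. Revenue above $1-\eps/2$ requires offering the dearer product without the cheaper one. For one of the two assignments, the algorithm fails to do so with probability at least $1/2$. Since $\OPT\ge1-\eps/4$, it then has $\OPT\ge(1+\eps/4)R(\hat S)$, which suffices.

\medskip\noindent{\bf Case 2: $\Delta>10^4\eps$.}
Here $C>5000$, since $\Delta\le2\eps C$. Let $z=\Delta/64\ge150\eps$. Proposition~\ref{prop:Phi} gives $\Phi(z)\ge32\ell$. Let $P$ contain each of $2,\dots,N$ independently with probability $\pi=C/(2N)\le1/2$. Set $a_1=2$ and $w_1=1$. For $i\ge2$, set
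\[
a_i=\frac{1+z}C,\qquad w_i=\begin{cases}1/C,&i\in P,\\ \big(1+z/(1-\pi)\big)/C,&i\notin P.\end{cases}
\]
Let $R_0$ and $W_0$ refer to the model in which each $w_i$, $i\ge2$, is replaced by its mean $(1+z)/C$. Then $R_0\le1$ on every set.

Call $T$ \emph{typical} if $|W(T)-W_0(T)|\le\eps W_0(T)/2$. The subroutine answers $(1-\eps/2)R_0(T)$ on typical sets and $R(T)$ on the others. This satisfies \eqref{eq:oracle}, and every typical set has $R(T)\le1/(1-\eps/2)$.

Fix $T$, and let $s=|T\setminus\{1\}|$ and $Y=|T\cap P|$. Then $|W(T)-W_0(T)|\le2z|Y-\pi s|/C$. So $T$ is typical if
\[
|Y-\pi s|\le\lambda:=\frac{\eps(C+(1+z)s)}{4z}.
\]
This is automatic when $s=0$. Otherwise we have $\lambda\ge\eps C/(4z)$ and $\lambda/(\pi s)\ge(\eps N/(2C))(1+1/z)$. The Chernoff bound gives
\[
\Pr(|Y-\pi s|>\lambda)\le2\exp\Big(-\frac\lambda2\ln\Big(1+\frac\lambda{\pi s}\Big)\Big)\le2e^{-\Phi(z)/16}\le\frac2{Q^2}.
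\]

Fix the random bits of the algorithm and run it on the answers $(1-\eps/2)R_0$. Its queries and output do not depend on $P$. They are all typical with probability at least $1-2(Q+1)/Q^2>0.99$, and in that event the run on the true instance is identical.

The mean of $|P|$ is at least $0.49C$ and its variance is at most $C/2$. By Chebyshev's inequality, $|P|\ge n:=\lceil C/4\rceil$ with probability at least $0.99$. Offering product $1$ with $n$ members of $P$ then earns $1+zn/(2C+n)\ge1+z/9$. When both events occur,
\[
\OPT\ge(1+z/9)(1-\eps/2)R(\hat S)\ge(1+z/13)R(\hat S).
\]
By averaging, there is a fixed $P$ for which this holds with probability at least $0.98$ over the random bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Let $\Lambda\ge N/\eps$. Give weight $1/\Lambda$ to the members of a uniformly random pair $P$, and weight $\Lambda$ to all other products. Set $a_i=1+w_i$. Then $R(T)=1+(|T|-1)/W(T)$ for nonempty $T$.

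Every nonempty $T\ne P$ has $1\le R(T)\le1+N/\Lambda\le1+\eps$, so the subroutine may answer $1$ on all these sets. As $\Lambda\to\infty$, $R(P)$ tends to $2$. For large $\Lambda$, only the output $P$ has factor $\rho$. Until $P$ is queried, the answers do not depend on it. An algorithm with $Q$ calls therefore succeeds with probability at most $(Q+1)/\binom N2$, which gives the bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:learn}}\label{sec:learn}

There are $\lceil\log_2C\rceil$ rounds of $O(NQ^{1/4}\ell)$ calls each. Since $N\le Q^{1/2}$, the total is $O(Q)$.

The true $w$ is always consistent. If $v$ is consistent and $d=v-w$, then
\begin{equation}\label{eq:cons}
|d(T)|\le3\zeta W(T)\quad\text{for every queried }T.
\end{equation}
We take $K_0$ large enough that $\gamma\ge4\cdot10^5\zeta$. Since $\zeta\le1/2000$, we then have $\eta\ge\min\{\gamma,1\}/4\ge500\zeta$.

We prove by induction that, after the round with parameter $s$,
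\begin{equation}\label{eq:inv}
|\bar w(S)-w(S)|\le\eta\,(B+w(S))\quad\text{for all }S\subseteq U\text{ with }|S|\le s.
\end{equation}
At $s=C$ this implies the lemma, because $\eta B=\gamma/2$, $\eta\le1/2$ and $(1+\eta)/(1-\eta)\le1+2\gamma$. For $s=1$ it follows from \eqref{eq:cons}. Consider a later round. Let $\bar w$ be the old estimate, let $v$ be the new one, and put $d=v-w$.

\medskip\noindent{\bf The sampled sets have small weight.}
Split a set $S$ of size at most $s$ into two parts covered by the induction hypothesis. This gives $|\bar w(S)-w(S)|\le B+w(S)/2$, and hence
\begin{equation}\label{eq:sigma}
\sigma(S)\le2(B+w(S)),\qquad w(S)\le2\bar w(S)+2B.
\end{equation}
Splitting an arbitrary $X\subseteq U$ into $\lceil|X|/s\rceil$ such sets gives $w(X)\le2\sigma(X)+2B$. Note that $Bq_i\le s/(100N)$. Take expectations over a random $X$ with inclusion probabilities $Bq_i$, for which $\mathbb E\,\sigma(X)\le B/100$. We obtain $\sum_iq_iw_i\le3$. So $T\sim\mu$ satisfies
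\[
\mathbb E\,W(T)\le4,\qquad\mathbb E|T|\le C/100.
\]

Call $T$ \emph{bad} if $|T|\le C$ and $|d(T)|>3\zeta W(T)$. The bad sets lie in two open halfspaces, and by \eqref{eq:cons} the net meets neither. Hence $\mu(\text{bad})\le2\delta$.

\medskip\noindent{\bf Tilting the distribution towards a given set.}
Fix $S$ with $|S|\le s$, and put
\[
m=1+\frac{w(S)}B,\qquad\tau=\frac{4000\zeta}{\gamma m}\le\frac1{100}.
\]
By \eqref{eq:cons} for singletons, the members with $w_i>1$ contribute at most $6\zeta w(S)$ to $|d(S)|$. The other members have $|d_i|\le6\zeta$. Split them into two groups according to the sign of $d_i$, and let $S'$ be either group.

Draw disjoint sets $T$ and $Z$, treating products independently. Each $i\in U$ enters $T$ with probability $q_i$, and each $i\in S'$ enters $Z$ with probability $\tau$. Then $T\sim\mu$. Let $\nu$ be the law of $T\cup Z$.

For $q+\tau\le1/2$, the Kullback--Leibler divergence of Bernoulli$(q+\tau)$ from Bernoulli$(q)$ is at most the sum of the divergences in both directions. That sum equals
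\[
\tau\ln\Big(1+\frac{\tau}{q(1-q-\tau)}\Big)\le\tau\ln\Big(1+\frac{2\tau}q\Big).
\]
By concavity of the logarithm, $|S'|\le C$ and \eqref{eq:sigma},
\[
\mathrm{KL}(\nu\|\mu)\le\sum_{i\in S'}\tau\ln(1+200N\tau\sigma_i)\le C\tau\ln\Big(1+\frac{400N\tau mB}C\Big)\le K_1\Phi(\gamma).
\]
Here $K_1$ is an absolute constant independent of $K_0$. The last step uses $\tau\le\tau m=4000\zeta/\gamma$ and $\ln(1+ty)\le t\ln(1+y)$ for $t\ge1$. Proposition~\ref{prop:Phi} gives $\Phi(\gamma)\le2\ell/K_0$. We take $K_0\ge80K_1$, so that $\mathrm{KL}(\nu\|\mu)\le\ell/40$.

For any event $A$, the data-processing inequality gives $\nu(A)\ln(1/\mu(A))\le\mathrm{KL}(\nu\|\mu)+\ln2$. Therefore
\[
\nu(\text{bad})\le\frac{\ell/40+\ln2}{\ell/4+10\ln2}=\frac1{10}.
\]

\noindent{\bf Bounding the error on $S$.}
By Markov's inequality, $|T\cup Z|>C$ has probability at most $0.02$, and $W(T\cup Z)>10(4+\tau w(S))$ has probability at most $0.1$. With probability more than $3/4$, neither event occurs and neither $T$ nor $T\cup Z$ is bad. In that case
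\begin{equation}\label{eq:dZ}
|d(Z)|\le|d(T)|+|d(T\cup Z)|\le60\zeta\,(4+\tau w(S)).
\end{equation}

The $d_i$ have a common sign on $S'$, so $|d(Z)|$ is a sum of independent variables in $[0,6\zeta]$. Its mean is $M=\tau|d(S')|$ and its variance is at most $6\zeta M$. If $M\ge48\zeta$, Chebyshev's inequality gives $|d(Z)|\ge M/2$ with probability at least $1/2$. Some outcome then satisfies both this and \eqref{eq:dZ}. Hence $M\le120\zeta(4+\tau w(S))$, and this bound is trivial if $M<48\zeta$. Dividing by $\tau$,
\[
|d(S')|\le0.12\,\gamma m+120\zeta w(S).
\]
Add the two groups and the members with $w_i>1$. Since $\zeta w(S)\le\eta Bm/500=\gamma m/1000$,
\[
|d(S)|\le0.24\,\gamma m+246\zeta w(S)\le\frac{\gamma m}2=\eta\,(B+w(S)).
\]
This is \eqref{eq:inv} for the new estimate, and the induction is complete. \qed

\section{Summary and discussion}\label{sec:end}

We have determined, up to absolute constants, the worst-case cost of revenue errors $\eps\le1/2$ in capacitated MNL assortment optimization, for every budget of order $N^2$ or more. The cost can be bounded without reference to the weights. With polynomially many calls, a sufficiently small error is amplified by a factor of order $C$ for small capacities, and of order $\sqrt{N/\ln N}$ for large ones. The upper bounds use only \eqref{eq:oracle}. They therefore also apply to any choice model whose revenue function $\Rt$ is that close to some MNL revenue function, at the cost of one more factor $1/(1-\eps)$.

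The constants in Theorem~\ref{thm:main} are large and we have not optimized them. For moderate sizes, the explicit bound of Theorem~\ref{thm:fit} is the useful one. We leave open the best factor when far fewer than $N^2$ calls are available, and whether a method that only compares answers, as {\sc GreedyOPT} does, can match Theorem~\ref{thm:main}.

\end{document}
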